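\documentclass[final]{siamltex}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{asp}[theorem]{Assumption}

\begin{document}

\title{Sharp stability and truncation bounds for an elliptic inverse problem at high contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the pressure in a Darcy flow depends on the log permeability $u$ when $u$ is large. The domain is $C^2$, of dimension two or three, with $C^2$ Dirichlet data. Dashti and Stuart base their analysis of the Bayesian inverse problem with pointwise observations on a Lipschitz estimate whose constant is exponential in the H\"older norm $M=\|u\|_{C^t}$.

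For flow without sources, $0<t<1$ and $M\ge1$, we show that the Lipschitz constant from $L^\infty$ to $L^\infty$ is $O(M^{1/2})$. We construct permeabilities in the unit ball which attain this growth. We also show that the Fourier coefficients of $u$ of degree at most $N$ determine the pressure uniformly to within $O(\min\{1,M^{5/2}N^{-2t}\})$. In a flow cell we prove a matching lower bound, for all large $M$ and all $N$.

The same order governs Fourier truncation of the posterior. Suppose that under the prior $\bbE\|u\|_{C^t}^{5/2}\le\sigma^{5/2}$, with $\sigma\ge1$, and that the discarded part of $u$ is centred and independent of the retained part. Then, again without sources, the uniform error in the posterior mean and covariance of the pressure is $O(\min\{1,\sigma^{5/2}N^{-2t}\})$. In the flow cell, for any fixed data and large $\sigma$, the bound on the mean is attained by non-centred Gaussian priors depending on $\sigma$ and $N$.
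\end{abstract}

\section{Introduction}\label{sec:intro}

Log normal permeabilities are used in groundwater modelling because they can vary over many orders of magnitude. Error bounds for pointwise pressures, however, usually contain powers of the contrast, that is, of the ratio of the largest to the smallest permeability. Averaged over a Gaussian log permeability of amplitude $\sigma$, such a power becomes a factor $\exp(c\sigma^2)$. The number of modes for which accuracy is guaranteed is then exponential in the variance. In this paper we determine how much of this growth is real.

Let $d\in\{2,3\}$ and $\TT^d=(\R/2\pi\mathbb{Z})^d$. Let $D\subset\TT^d$ be open and connected, with nonempty $C^2$ boundary. After a dilation this covers every bounded $C^2$ domain in $\R^d$. It also covers the \emph{flow cell} $(-1,1)\times\TT^{d-1}$. Given $\phi\in C^2(\overline D)$ and $f\in L^\infty(D)$, the pressure $p=p(u)$ solves
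\begin{equation}\label{eq:pde}
-\nabla\cdot(\e^u\nabla p)=f\quad\mbox{in }D,\qquad p=\phi\quad\mbox{on }\partial D.
\end{equation}
We fix $t\in(0,1)$, regard $u$ as a function on $\TT^d$, and write $\|u\|_{C^t}=\|u\|_\infty+[u]_t$. The projection onto the Fourier modes $k$ with $\max_i|k_i|\le N$ is denoted by $P^N$, $N\ge1$.

The data are $y=l(p)+\eta$. Here $l:C(\overline D)\to\R^K$ is bounded and linear, for instance evaluation at $K$ points, and $\eta\sim\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite. Let $\mu_0$ be a prior on $u$ and $\mu_0^N$ the law of $P^Nu$. The posterior $\mu^y$ and its truncation $\nu^N$ are given by
\begin{equation}\label{eq:post}
\frac{\ud\mu^y}{\ud\mu_0}(u)\propto L(p(u)),\quad
\frac{\ud\nu^N}{\ud\mu_0^N}(u)\propto L(p(u)),\quad
L(p)=\e^{-\frac12|\Gamma^{-1/2}(y-l(p))|^2}.
\end{equation}

Under weaker assumptions on the boundary and the forcing, Dashti and Stuart \cite[Proposition 3.4]{DS11} prove that
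\begin{equation}\label{eq:DS}
\|p(u_1)-p(u_2)\|_\infty\le C\exp\bigl(c_*\max\{\|u_1\|_\infty,\|u_2\|_{C^t}\}\bigr)\|u_1-u_2\|_\infty
\end{equation}
for any $c_*>4+(4+2d)/t$. They deduce a truncation error $O(N^{-t})$ for the posterior mean of the pressure in $H^1$, and for its covariance. Estimate \eqref{eq:DS} also underlies the treatment of Besov priors in \cite{DHS12}.

If $f\ne0$, constant functions $u$ already force a factor $\e^{\|u\|_\infty}$. We show that this is the only source of exponential growth. For $f=0$ we find the exact worst-case orders over the ball $\|u\|_{C^t}\le M$, for large $M$.
\begin{itemize}
\item[a)] The Lipschitz constant in \eqref{eq:DS} is $O(M^{1/2})$. This is attained in the unit ball (Theorems \ref{t:lip} and \ref{t:liplow}).
\item[b)] If $P^Nu_1=P^Nu_2$, the pressures differ by $O(\min\{1,M^{5/2}N^{-2t}\})$. This is attained in the flow cell (Theorems \ref{t:high} and \ref{t:highlow}).
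\end{itemize}
The permeability itself is determined to small relative error once $N\gg M^{1/t}$. By b), the pressure at a point requires $N\gg M^{5/(4t)}$, however the retained coefficients are processed. Theorems \ref{t:post} and \ref{t:postlow} carry both halves of b) over to the posterior mean. There the lower bound is a worst case over a class of priors, and all errors are measured in the uniform norm.

Earlier work on truncation has concentrated on the rate in $N$. For the forward problem, Charrier \cite{Cha12} and Charrier and Debussche \cite{CD13} show that the weak order is twice the strong order. Guth and Kaarnioja give a general theory \cite{GK24}, and prove that its rate is sharp for a one-dimensional problem and for spatially constant coefficients \cite{GK25}. The doubling of the exponent of $N$ is therefore to be expected. What is new here is the dependence on the size of $u$, together with lower bounds which match in both parameters at once. Regularity estimates with explicit constants, such as those of \cite{CST13,DS11}, contain powers of the extreme permeabilities. We know of no earlier bound polynomial in $\|u\|_{C^t}$ for the constant in \eqref{eq:DS}.

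There are related results in discrete settings. O'Cinneide \cite{OC93} bounds the effect of relative perturbations of a Markov chain in terms of the number of states alone. Schild, Rao and Srivastava \cite{SRS18} study electrical flows by inserting a potential as a weight in the Cauchy--Schwarz inequality and summing over its dyadic level sets. We use their device in Lemma \ref{l:key}. Our second example uses the classical two-scale expansion for a layered medium \cite{BLP78} as a perturbed test function \cite{Ev89}.

Section \ref{sec:bayes} reduces the posterior error to a forward error. Section \ref{sec:est} contains the forward estimates and the two examples, and Section \ref{sec:post} applies them to the posterior. We conclude in Section \ref{sec:conc}. The local elliptic estimates are collected in Appendix A. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $D$ and $t$.

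\section{Approximation of the posterior for a bounded pressure}\label{sec:bayes}

In this section $f=0$. The errors of interest are
$$
e_1=\|\bbE^{\mu^y}p-\bbE^{\nu^N}p\|_{L^\infty(D)},\qquad
e_2=\|\mathrm{Cov}^{\mu^y}p-\mathrm{Cov}^{\nu^N}p\|_{L^\infty(D\times D)},
$$
where $\mathrm{Cov}$ denotes the covariance function. By the maximum principle, every pressure lies in
$$
\mathcal B=\{p\in C(\overline D):\|p\|_\infty\le\|\phi\|_\infty\}.
$$
On $\mathcal B$ the likelihood $L$ is Lipschitz and satisfies $L_*\le L\le1$, where $L_*>0$ depends only on $\phi,l,\Gamma$ and $y$. The usual perturbation argument (compare \cite{CDS10}) therefore gives a constant independent of the prior.

\begin{lemma}\label{l:bayes}
There is $C=C(\phi,l,\Gamma,y)$ such that, for every $N$ and every prior on $C(\TT^d)$ with $\mu_0(C^t)=1$,
$$
e_1+e_2\le C\,\bbE^{\mu_0}\|p(u)-p(P^Nu)\|_\infty .
$$
\end{lemma}

\begin{proof}
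Let $\Psi(p)$ be $p$ or $p\otimes p$. Then
$$
\bbE^{\mu^y}\Psi(p)=\frac{\bbE^{\mu_0}(\Psi L)(p(u))}{\bbE^{\mu_0}L(p(u))},
$$
and $\bbE^{\nu^N}\Psi(p)$ is the same quotient with $P^Nu$ in place of $u$. The maps $\Psi L$ and $L$ are bounded and Lipschitz on $\mathcal B$, and both denominators are at least $L_*$. This bounds the errors in the first two moments. Since the means lie in $\mathcal B$, it also bounds $e_2$.
\end{proof}

\section{Sharp estimates on the pressure}\label{sec:est}

We write $p_i=p(u_i)$ and, for $u\in C^t$,
$$
m(u)=1+\osc u+\log(1+[u]_t)\le C(1+[u]_t).
$$
Note that $\osc u=\max u-\min u$ is the logarithm of the contrast. When $d=2$, third coordinates are to be omitted from all formulae.

\subsection{Bounded perturbations of the log permeability}

As in \eqref{eq:DS}, only one of the two coefficients needs to be H\"older continuous.

\begin{theorem}\label{t:lip}
Let $u_1\in L^\infty$, $u_2\in C^t$ and $\lambda=\min_i\operatorname{ess\,inf}\e^{u_i}$. Then
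$$
\|p_1-p_2\|_\infty\le C\bigl(\|\phi\|_{C^2}+\lambda^{-1}\|f\|_\infty\bigr)\,m(u_2)^{1/2}\,\|u_1-u_2\|_\infty .
$$
\end{theorem}

\begin{theorem}\label{t:liplow}
Let $D$ be the unit ball, $f=0$, $\phi=x_2-x_1$ and $x_0=(-\frac12,-\frac12,0)$. For every $M\ge M_0(t)$ there are smooth $u_1,u_2$ such that
$$
\|u_i\|_{C^t}\le M,\qquad \|u_1-u_2\|_\infty\le CM^{-1/2},\qquad p_1(x_0)-p_2(x_0)\ge\tfrac12 .
$$
\end{theorem}

Thus the square root in Theorem \ref{t:lip} is optimal. For $f\ne0$, Theorem \ref{t:lip} shows that under our assumptions \eqref{eq:DS} holds for every $c_*>1$. It fails for $c_*<1$, as one sees by taking $u_1=1-M$ and $u_2=-M$.

The upper bounds in this paper rest on the following lemma. It uses the length $\delta=c(1+[u]_t)^{-1/t}$ fixed in Appendix A, on which the permeability varies by a bounded factor.

\begin{lemma}\label{l:key}
Let $u\in C^t$ with $\min u=0$, and let $\|\phi\|_{C^2}+\|f\|_\infty\le1$. Put $a=\e^u$, $p=p(u)$, $m=m(u)$ and $\kappa=\e^{-m}\delta^2$. Let $\tilde a=\e^{\tilde u}$, where $\eps=\|\tilde u-u\|_\infty\le m^{-1/2}$, and let $G$ be the Green function of $\tilde a$ with pole $x\in D$. Then
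\begin{equation}\label{eq:weighted}
\int_{D\setminus B(x,\delta)}\frac{a|\nabla G|^2}{G+\kappa}\le Cm,\qquad
\int_D a(G+\kappa)|\nabla p|^2\le C,
\end{equation}
and
\begin{equation}\label{eq:I}
I:=\int_Da|\nabla p||\nabla G|\le Cm^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{A:global} and \eqref{A:rep} we have $\|p\|_\infty\le C$ and $\int_DG\le C$. Hence $G\le C\delta^{-d}$ outside $B(x,\delta)$, by \eqref{A:sup}. Since $\log(1/\delta)\le Cm$, the set $D\setminus B(x,\delta)$ is covered by $\{G<\kappa\}$ and at most $Cm$ of the sets $\{2^{j-1}\kappa\le G<2^j\kappa\}$. By \eqref{A:level}, each contributes at most $C$ to the first integral in \eqref{eq:weighted}. This proves the first bound.

Next let $Q$ solve $\nabla\cdot(\tilde a\nabla Q)=0$ with boundary values $\phi^2$. The function $w=Q-p^2\in H_0^1(D)$ satisfies $|w|\le C$ and
$$
-\nabla\cdot(\tilde a\nabla w)=2a|\nabla p|^2-2fp+\nabla\cdot\bigl(2(\tilde a-a)p\nabla p\bigr).
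$$
Since $|\nabla p|\le C/\delta$ by \eqref{A:p}, the integral $I$ is finite and \eqref{A:rep} applies. Using $|\tilde a-a|\le C\eps a$, we obtain
$$
2\int_DaG|\nabla p|^2=w(x)+2\int_DGfp+2\int_D(\tilde a-a)p\nabla p\cdot\nabla G\le C(1+\eps I).
$$
Moreover $\kappa a|\nabla p|^2\le C$, because $a\le\e^m$. Therefore
\begin{equation}\label{eq:boot}
\int_Da(G+\kappa)|\nabla p|^2\le C(1+\eps I).
\end{equation}

By \eqref{A:p} and Lemma \ref{l:flux}, the ball $B(x,\delta)$ contributes at most $C$ to $I$. On its complement we apply the Cauchy--Schwarz inequality with the weight $G+\kappa$. This gives
$$
I\le C+C\bigl(m(1+\eps I)\bigr)^{1/2}\le Cm^{1/2}+C(m^{1/2}I)^{1/2},
$$
and \eqref{eq:I} follows. Then $\eps I\le C$, and \eqref{eq:boot} yields the second bound in \eqref{eq:weighted}.
\end{proof}

\begin{proof}[of Theorem \ref{t:lip}]
Adding a constant to both $u_i$, and multiplying $f$ by its exponential, changes neither side of the inequality. We may thus assume that $\min u_2=0$, so that $\lambda\le1$. By linearity we may also assume that $\|\phi\|_{C^2}+\lambda^{-1}\|f\|_\infty=1$.

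Let $\eps=\|u_1-u_2\|_\infty$. If $\eps>m(u_2)^{-1/2}$, the result follows from \eqref{A:global}. Otherwise we apply Lemma \ref{l:key} with $u=u_2$ and $\tilde u=u_1$. Since
$$
-\nabla\cdot\bigl(\tilde a\nabla(p_1-p_2)\bigr)=\nabla\cdot\bigl((\tilde a-a)\nabla p_2\bigr),
$$
formula \eqref{A:rep} gives $|p_1(x)-p_2(x)|\le C\eps I$ for every $x\in D$.
\end{proof}

The example for Theorem \ref{t:liplow} can be pictured as a race between the first two coordinates of the diffusion generated by $\Delta+\nabla u\cdot\nabla$. Each crosses a number of barriers of order $n$, so its travel time has relative fluctuations of order $n^{-1/2}$. Raising the barriers of one coordinate by a large multiple of $n^{-1/2}$ decides the race. Beyond the last barrier the motion is fast, so the winner reaches the boundary while the loser is still far from it.

\begin{proof}[of Theorem \ref{t:liplow}]
Fix a smooth $1$-periodic function $w_0$ with values in $[0,1]$, equal to $0$ on $[-\frac16,\frac16]$ and to $1$ on $[\frac13,\frac23]$. For large $n$, put $w(s)=w_0(ns)$ for $s\le0$ and $w(s)=0$ for $s\ge0$. For $0\le h\le1+\log n$ let
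$$
V_h(s)=ns-hw(s).
$$
Define $\tau_h$ and $\varrho_h$ by $\tau_h(0)=\varrho_h(0)=0$ and
\begin{align*}
\tau_h'(s)&=\int_0^\infty\e^{-nr}\e^{h(w(s)-w(s-r))}\,\ud r,\\
\varrho_h'(s)&=\int_0^\infty\e^{-nr}\e^{h(w(s)-w(s-r))}\tau_h'(s-r)^2\,\ud r.
\end{align*}
They solve $\tau_h''+V_h'\tau_h'=1$ and $\varrho_h''+V_h'\varrho_h'=(\tau_h')^2$. From $0<\tau_h'\le\e^{hw}/n$ we obtain
\begin{equation}\label{eq:clock}
0<\tau_h'\le\e,\qquad \tau_h\le\frac1n\ \mbox{ on }(-\infty,1],\qquad
0<\varrho_h'\le\frac{\e^{2h}}{n^3}\le\frac{\e^2}{n}.
\end{equation}

The function $T(h)=\int_{-1/2}^0\tau_h'$ is log-convex, being an integral of exponentials in $h$, and $T(0)=1/(2n)$. For $s\le0$, the function $w(s-r)$ vanishes on at least a third of the interval $0\le r\le1/n$. Also $w=1$ on a fixed fraction of $[-\frac12,0]$. Hence $T(h)\ge c\,\e^h/n$.

From now on $h=\log n$. Then $T(h)\ge c$, and convexity gives $(\log T)'(h)\ge1-C/h\ge\frac12$. Let $\eps=Bn^{-1/2}$, where $B$ is a large constant and $n\ge B^2$. It follows that
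\begin{equation}\label{eq:lag}
T(h+\eps)-T(h)\ge c\eps .
\end{equation}
On $\overline D$ define
$$
u_1=V_{h+\eps}(x_1)+V_h(x_2)-nx_3^2,\qquad u_2=V_h(x_1)+V_h(x_2)-nx_3^2,
$$
and extend both to $\TT^d$ by multiplying these formulae by a fixed cutoff. Then $\|u_1-u_2\|_\infty\le\eps$ and $\|u_i\|_{C^t}\le C(n+n^t\log n)\le Cn$. Exchanging $x_1$ and $x_2$ preserves $u_2$ and reverses the sign of $\phi$. Hence $p_2(x_0)=0$.

Let $\cL=\Delta+\nabla u_1\cdot\nabla$, and let $\bbQ$ be its harmonic measure at $x_0$. This is the probability measure on $\partial D$ with $\int v\,\ud\bbQ=v(x_0)$ whenever $\cL v=0$. We locate its mass using explicit solutions.

First, $\cL$ annihilates both
$$
Y=\tau_h(x_2)-\tau_{h+\eps}(x_1)\quad\mbox{and}\quad
(Y-Y(x_0))^2-2\varrho_{h+\eps}(x_1)-2\varrho_h(x_2).
$$
Under $\bbQ$, the mean of $Y$ is therefore at least $c\eps$, by \eqref{eq:lag}, and its variance is at most $C/n$, by \eqref{eq:clock}. If $x_1\ge0$ then $Y\le1/n$. For large $n$, Chebyshev's inequality gives $\bbQ(x_1\ge0)\le C/B^2$.

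Second, $S_h(s)=\int_s^\infty\e^{-V_h}$ is decreasing and lies between $\e^{-ns}/n$ and $\e^{h-ns}/n$. Both $S_{h+\eps}(x_1)$ and $S_h(x_2)$ are solutions. By Markov's inequality, $\bbQ(x_i\le-\frac35)\le\e n\,\e^{-n/10}$ for $i=1,2$.

Third, if $d=3$, let $\psi$ solve $\psi''-2ns\psi'=1$ with $\psi(0)=\psi'(0)=0$. Since $\psi'(s)=\e^{ns^2}\int_0^s\e^{-nr^2}\ud r$, the function $\psi$ is even and increasing in $|s|$, and $\psi(\frac1{10})\to\infty$ as $n\to\infty$. As $\psi(x_3)-\tau_h(x_2)$ is a solution, \eqref{eq:clock} gives $\int\psi(x_3)\,\ud\bbQ\le2\e$. Thus $\bbQ(|x_3|\ge\frac1{10})\to0$.

Choose $B$ large, and then $n$ large. With $\bbQ$-probability at least $\frac9{10}$ we have
$$
-\tfrac35<x_1<0,\qquad x_2>-\tfrac35,\qquad|x_3|<\tfrac1{10}.
$$
On the unit sphere these conditions force $x_2>\frac34$, and so $\phi>\frac34$. Since $|\phi|\le\sqrt2$,
$$
p_1(x_0)=\int\phi\,\ud\bbQ\ge\tfrac9{10}\cdot\tfrac34-\tfrac{\sqrt2}{10}>\tfrac12 .
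$$
Taking $n=cM$ completes the proof.
\end{proof}

\subsection{Perturbations of high frequency}

In this subsection $f=0$.

\begin{theorem}\label{t:high}
Let $M\ge1$. If $u_1,u_2\in C^t$ satisfy $[u_i]_t\le M$ and $P^Nu_1=P^Nu_2$, then
$$
\|p_1-p_2\|_\infty\le C\|\phi\|_{C^2}\min\{1,M^{5/2}N^{-2t}\}.
$$
\end{theorem}

\begin{theorem}\label{t:highlow}
Let $D$ be the flow cell, $\phi=x_1$ and $x_0=(0,\frac\pi2,0)$. For every $M\ge M_0(t)$ and $N\ge1$ there are trigonometric polynomials $u_1$ and $u_2=P^Nu_1$ such that $\|u_i\|_{C^t}\le M$ and
$$
p_1(x_0)-p_2(x_0)\ge c\min\{1,M^{5/2}N^{-2t}\}.
$$
\end{theorem}

Any rule which predicts $p(x_0)$ from $P^Nu$ gives the same answer for these two functions. It therefore errs by at least half of this amount on one of them.

\begin{proof}[of Theorem \ref{t:high}]
We may take $\|\phi\|_{C^2}=1$. The bound by a constant is the maximum principle.

Put $h=u_1-u_2$. The map $p:L^\infty\to H^1$ is continuously differentiable. Its derivative $w\in H^1_0$ at $u$, in the direction $h$, solves $-\nabla\cdot(a\nabla w)=\nabla\cdot(ah\nabla p)$, where $a=\e^u$. It suffices to show that $\|w\|_\infty\le CM^{5/2}N^{-2t}$ for each $u$ on the segment between $u_1$ and $u_2$.

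Adding a constant to $u$, we assume that $\min u=0$. We use the notation of Lemma \ref{l:key} with $\tilde u=u$. By \eqref{A:rep},
$$
w(x)=-\int_{\TT^d}hJ,\qquad J=\mathbf 1_D\,a\nabla p\cdot\nabla G .
$$
We claim that, for every shift $\xi$ of length $\rho$,
\begin{equation}\label{eq:shift}
\int_{\TT^d}|J(z+\xi)-J(z)|\,\ud z\le Cm^{1/2}(\rho/\delta)^t\le CM^{3/2}\rho^t .
\end{equation}

For $\rho\ge\delta$ this follows from \eqref{eq:I}, so let $\rho<\delta$. Consider first the points $z$ with $|z-x|\le4\rho$ or $\dist(z,\partial D)\le\rho$. There we bound the two values of $J$ separately. By \eqref{A:p} and Lemma \ref{l:flux}, these points contribute at most $C\rho/\delta$.

Of the other points, only those in $D$ contribute. For such $z$ put $r=\min\{\delta,|z-x|/4\}$. Then $z+\xi\in D_r(z)$, and $D_{2r}(z)$ stays away from the pole. Also $|a(z+\xi)-a(z)|\le Ca(z)(\rho/\delta)^t$. By \eqref{A:grad} and \eqref{A:p},
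\begin{equation}\label{eq:local}
|J(z+\xi)-J(z)|\le C(\rho/r)^t\,\delta^{-1}r^{-d}\int_{D_{2r}(z)}a|\nabla G| .
\end{equation}
We divide these points into three regions.

{\it i}) Suppose that $|z-x|<4\delta$. By Lemma \ref{l:flux}, the right-hand side of \eqref{eq:local} is at most $C\delta^{-1}\rho^t|z-x|^{1-d-t}$. Since $t<1$, its integral over the region is at most $C(\rho/\delta)^t$.

{\it ii}) Suppose that $|z-x|\ge4\delta$ and $\dist(z,\partial D)<4\delta$. Then $r=\delta$. By Fubini's theorem and Lemma \ref{l:flux}, the region contributes at most
$$
C(\rho/\delta)^t\delta^{-1}\int_{\Sigma_{6\delta}}a|\nabla G|\le C(\rho/\delta)^t .
$$

{\it iii}) In the remaining region $B(z,4\delta)\subset D\setminus\{x\}$, so \eqref{A:grad} applies to $p$ as well as to $G$. By Harnack's inequality, the values of $G+\kappa$ on $B(z,2\delta)$ are comparable. Consequently $|J(z+\xi)-J(z)|$ is at most
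$$
C(\rho/\delta)^t\delta^{-d}
\Bigl(\int_{B(z,2\delta)}a(G+\kappa)|\nabla p|^2\Bigr)^{1/2}
\Bigl(\int_{B(z,2\delta)}\frac{a|\nabla G|^2}{G+\kappa}\Bigr)^{1/2}.
$$
These balls do not meet $B(x,\delta)$. We integrate in $z$ and use the Cauchy--Schwarz inequality, Fubini's theorem and \eqref{eq:weighted}. The result is at most $Cm^{1/2}(\rho/\delta)^t$, which proves \eqref{eq:shift}.

Let $F_N$ be the product of the one-dimensional Fej\'er kernels of degree $N$, normalized to have integral one. It is even and nonnegative. Each factor is at most $C\min\{N,N^{-1}\xi_i^{-2}\}$, so $\int F_N(\xi)|\xi|^t\,\ud\xi\le CN^{-t}$. Since $P^Nh=0$, we have $F_N*h=0$. Thus $\|h\|_\infty=\|h-F_N*h\|_\infty\le CMN^{-t}$, and \eqref{eq:shift} gives
$$
|w(x)|=\Bigl|\int_{\TT^d}h\,(J-F_N*J)\Bigr|\le C\,MN^{-t}\cdot M^{3/2}N^{-t}.
$$
\end{proof}

For the lower bound we start from a permeability whose pressure passes from near $-1$ to near $1$ across a layer of width $A^{-1/2}$. We then add fine oblique stripes of amplitude $\eps$. They make the effective permeability anisotropic, and this displaces the layer by an amount of order $\eps^2$. The next lemma quantifies the effect.

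\begin{lemma}\label{l:stripe}
Let $D$, $\phi$ and $x_0$ be as in Theorem \ref{t:highlow}. There are absolute constants $b,c_0,c_1\in(0,1)$ and $A_0,C_1\ge1$ with the following property. Let $A\ge A_0$, let $k\ge A^{5/4}$ be an integer, let $\omega\in\R$, and let $\eps\ge0$ satisfy $\eps^2A^{1/2}\le c_0$. Put
$$
U=-A\cos x_1+bA\cos x_2,\qquad\theta=\eps\cos\bigl(k(x_1+x_2)+\omega\bigr).
$$
Then $p(U)(x_0)=0$ and
$$
p(U+\theta)(x_0)\ge c_1\eps^2A^{1/2}-C_1\eps A^{3/2}/k .
$$
\end{lemma}

\begin{proof}
We construct a subsolution. All constants in this proof are absolute, and are independent of $b\in(0,1)$ until $b$ is chosen at the end. We assume that $bA\ge1$. Write
$$
\partial=\partial_1+\partial_2,\qquad\cL_0=\Delta+\nabla U\cdot\nabla,\qquad\cL=\cL_0+\theta'\partial,
$$
where $\theta$ is viewed as a function of $x_1+x_2$. Then $\cL p(U+\theta)=0$.

{\it Step 1: the correctors.} Let $\langle\cdot\rangle$ denote the average over a period of $\theta$, and put $\cT g=2\e^{-\theta}(\e^\theta g')'$. For $g=g(x_1+x_2)$ and smooth $W$,
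\begin{equation}\label{eq:prod}
\cL(gW)=W\cT g+g'W\partial U+(2g'+\theta'g)\partial W+g\cL_0W.
\end{equation}
Suppose that $\psi$ has period $2\pi/k$ and $\langle\e^\theta\psi\rangle=0$. Two integrations show that $\cT g=\psi$ has a periodic solution with $k^2|g|+k|g'|\le C\|\psi\|_\infty$.

Let $\chi$ be this solution for $\psi=-\theta'$. Then $k|\chi|+|\chi'|\le C\eps$ and $1+2\chi'=\e^{-\theta}/\langle\e^{-\theta}\rangle$. Set
$$
\gamma=\frac12\Bigl(1-\frac1{\langle\e^\theta\rangle\langle\e^{-\theta}\rangle}\Bigr),\qquad\mbox{so that}\quad c\eps^2\le\gamma\le C\eps^2 .
$$
We have $\langle\e^\theta\chi'\rangle=-\gamma\langle\e^\theta\rangle$ and, integrating by parts, $\langle\e^\theta\theta'\chi\rangle=\gamma\langle\e^\theta\rangle$. We can therefore solve
$$
\cT\chi_1=-(\chi'+\gamma),\qquad\cT\chi_2=-(2\chi'+\theta'\chi+\gamma),
$$
with $k^2|\chi_i|+k|\chi_i'|\le C\eps$.

For smooth $v$ put $W_1=\partial U\,\partial v$ and $W_2=\partial^2v$, and define
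$$
\tilde v=v+\chi\,\partial v+\chi_1W_1+\chi_2W_2,\qquad\bar\cL v=\cL_0v-\gamma(W_1+W_2).
$$
By \eqref{eq:prod},
$$
\cL\tilde v-\bar\cL v=\chi\cL_0\partial v+\sum_{i=1}^2\bigl(\chi_i'W_i\partial U+(2\chi_i'+\theta'\chi_i)\partial W_i+\chi_i\cL_0W_i\bigr).
$$
Suppose that, for some positive function $H$,
\begin{equation}\label{eq:der}
|\nabla^jv|\le CA^{j-1}H,\qquad1\le j\le4 .
\end{equation}
The derivatives of $U$ are $O(A)$, so $|\nabla^jW_i|\le CA^{j+1}H$ for $0\le j\le2$. Since $k\ge A$, it follows that
\begin{equation}\label{eq:two}
|\tilde v-v|\le C\frac\eps kH,\qquad|\cL\tilde v-\bar\cL v|\le C\frac{\eps A^2}kH .
\end{equation}

{\it Step 2: a subsolution for $\bar\cL$.} On $|x_1|\le1$ define
$$
q(x_1)=\frac{\e^{A\cos x_1}}{\int_0^1\e^{A\cos s}\,\ud s},\qquad
p_0=\int_0^{x_1}q,\qquad H=\cosh(A^{1/2}x_1)\,q,
$$
$$
w=q\sin x_2,\qquad\beta=A^{-1/2}\int_{x_1}^1\sinh(A^{1/2}s)\,q(s)\,\ud s .
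$$
Then $p_0=p(U)$, so $p(U)(x_0)=0$. We have $q(0)\ge cA^{1/2}$ and $q\le CA^{1/2}\e^{-Ax_1^2/3}$. Hence
\begin{equation}\label{eq:values}
\beta(\pm1)=0,\quad\beta(0)\le CA^{-1/2},\quad H(\pm1)\le C,\quad H(0)\le CA^{1/2}.
\end{equation}
Differentiating $q'=-Aq\sin x_1$ gives $|q^{(j)}|\le CA^{j-1}(1+A|x_1|)q$ for $1\le j\le4$, and also $|q''|\le(A+A^2x_1^2)q$. Therefore $|\nabla^2w|\le CAH$ and, for $1\le j\le4$,
\begin{equation}\label{eq:pieces}
|p_0^{(j)}|\le CA^{j-1}H,\quad|\nabla^jw|\le CA^{j-1/2}H,\quad|\beta^{(j)}|\le CA^{j-3/2}H .
\end{equation}

Direct computation gives
$$
\bar\cL p_0=\gamma bAw,\qquad\cL_0w=-(A\cos x_1+1+bA\cos x_2)w,\qquad\cL_0\beta=-H .
$$
Since $|A(1-\cos x_1)-1|\le\cosh(A^{1/2}x_1)$ and $bA\ge1$, we obtain
$$
|\bar\cL p_0+\gamma b\cL_0w|\le2\gamma b^2AH .
$$
The bounds on $\nabla w$ and $\nabla^2w$ give $|(\bar\cL-\cL_0)w|\le C\gamma A^{3/2}H$. If $c_0$ is small then $\gamma A^{1/2}\le\frac14$, and so
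$$
\bar\cL\beta=-(1-\gamma)H-\gamma\,\partial_2U\,\beta'\le-H/2 .
$$
Take $v=p_0+\gamma bw-\ell\beta$, where $0\le\ell\le A^{1/2}$. By \eqref{eq:pieces}, condition \eqref{eq:der} holds with a constant independent of $\ell$. The preceding inequalities give
$$
\bar\cL v\ge\bigl(\ell/2-2\gamma b^2A-C\gamma^2A^{3/2}\bigr)H .
$$

{\it Step 3: comparison.} Choose
$$
\ell=C_2\bigl(\gamma b^2A+\gamma^2A^{3/2}+\eps A^2/k\bigr),
$$
with $C_2$ so large that \eqref{eq:two} yields $\cL\tilde v\ge0$. This choice is admissible. Indeed $\eps A^{3/2}/k\le\eps A^{1/4}\le c_0^{1/2}$, so $\ell\le A^{1/2}$ when $c_0$ is small.

On $\partial D$ we have $\tilde v\le\phi+C(\gamma+\eps/k)$, by \eqref{eq:two} and \eqref{eq:values}. The maximum principle gives $p(U+\theta)\ge\tilde v-C(\gamma+\eps/k)$ in $D$. At $x_0$ we have $v=\gamma bq(0)-\ell\beta(0)$, and hence
$$
p(U+\theta)(x_0)\ge\gamma A^{1/2}\bigl(cb-Cb^2-C\gamma A^{1/2}-CA^{-1/2}\bigr)-C\eps A^{3/2}/k .
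$$
Fix $b$ small, and then $c_0$ small and $A_0$ large, so that the bracket is at least $cb/2$. Since $\gamma\ge c\eps^2$, the lemma follows.
\end{proof}

\begin{proof}[of Theorem \ref{t:highlow}]
Given $A\ge A_0$, $N\ge1$ and $\zeta_0\in(0,c_0]$, put
\begin{equation}\label{eq:par}
k=\max\bigl\{N+1,\lceil(A^{5/2}/\zeta_0)^{1/(2t)}\rceil\bigr\},\qquad\eps=Ak^{-t},\qquad\zeta=\eps^2A^{1/2}.
\end{equation}
Then $k\ge A^{5/4}$ and $\|U\|_{C^t}+\|\theta\|_{C^t}\le CA$. Moreover
\begin{equation}\label{eq:zeta}
\tfrac14\min\{\zeta_0,A^{5/2}N^{-2t}\}\le\zeta\le\zeta_0,\qquad\eps A^{3/2}/k=\zeta k^{t-1}.
\end{equation}
Take $\zeta_0=c_0$, $A=cM$ and $u_1=U+\theta$. Since $k>N$, we have $u_2=P^Nu_1=U$. Lemma \ref{l:stripe} gives
$$
p_1(x_0)-p_2(x_0)\ge(c_1-C_1k^{t-1})\zeta .
$$
As $k\ge A$ and $t<1$, this is at least $c_1\zeta/2$ when $M\ge M_0(t)$.
\end{proof}

\section{Sharp approximation of the posterior in a Fourier basis}\label{sec:post}

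We return to the errors $e_1$ and $e_2$ of Section \ref{sec:bayes}, with $f=0$. The parameter $\sigma\ge1$ measures the amplitude of the prior.

\begin{asp}\label{a:prior}
The prior $\mu_0$ is a probability measure on $C(\TT^d)$ with $\bbE^{\mu_0}\|u\|_{C^t}^{5/2}\le\sigma^{5/2}$. Under $\mu_0$, the function $u-P^Nu$ has mean zero and is independent of $P^Nu$.
\end{asp}

\begin{theorem}\label{t:post}
Let Assumption \ref{a:prior} hold. Then
$$
e_1+e_2\le C\min\{1,\sigma^{5/2}N^{-2t}\},
$$
where $C=C(D,t,\phi,l,\Gamma,y)$ does not depend on $\mu_0$, $\sigma$ or $N$.
\end{theorem}

\begin{theorem}\label{t:postlow}
Let $D$ be the flow cell and $\phi=x_1$, and fix any $l$, $\Gamma$ and $y$. There are $c,\sigma_0>0$, depending on these and on $t$, with the following property. For every $\sigma\ge\sigma_0$ and $N\ge1$, some Gaussian prior satisfying Assumption \ref{a:prior} has
$$
e_1\ge c\min\{1,\sigma^{5/2}N^{-2t}\}.
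$$
Its mean is a trigonometric polynomial of degree one, and its covariance operator is injective and translation invariant.
\end{theorem}

Theorem \ref{t:post} requires no exponential moments. It applies in particular to the priors $\mathcal N(0,\sigma^2(-\Delta)^{-s})$, which for $\sigma=1$ are those of \cite{DS11}. For $t<\min\{1,s-d/2\}$ they satisfy Assumption \ref{a:prior} for every $N$, with $\sigma$ multiplied by a constant. A prescribed accuracy is therefore reached with $N=O(\sigma^{5/(4t)})$. By Theorem \ref{t:postlow}, this exponent cannot be lowered under Assumption \ref{a:prior}, even among Gaussian priors.

\begin{proof}[of Theorem \ref{t:post}]
The assumption gives $P^Nu=\bbE(u\mid P^Nu)$. By Jensen's inequality,
$$
\bbE[P^Nu]_t^{5/2}\le\bbE[u]_t^{5/2}\le\sigma^{5/2}.
$$
Apply Theorem \ref{t:high} to $u$ and $P^Nu$, with $M=1+[u]_t+[P^Nu]_t$. Taking expectations and using Lemma \ref{l:bayes} gives the result.
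\end{proof}

\begin{proof}[of Theorem \ref{t:postlow}]
Use the parameters \eqref{eq:par}, with $\zeta_0$ to be chosen. Let $\mu_0$ be the law of
$$
u=U+\eps\bigl(\xi_1\cos k(x_1+x_2)+\xi_2\sin k(x_1+x_2)\bigr),
$$
where $\xi=(\xi_1,\xi_2)$ is standard Gaussian. Then $\|u\|_{C^t}\le CA(1+|\xi|)$. We take $A$ to be a small multiple of $\sigma$, so that Assumption \ref{a:prior} holds with $\sigma/2$ in place of $\sigma$. Since $P^Nu=U$, we have $\bbE^{\nu^N}p(x_0)=0$ at $x_0=(0,\frac\pi2,0)$.

When $|\xi|^2\le c_0/\zeta$, Lemma \ref{l:stripe} applies with amplitude $\eps|\xi|$. Together with \eqref{eq:zeta} it gives
$$
p(x_0)\ge c_1\zeta|\xi|^2-C_1\zeta k^{t-1}|\xi| .
$$
The complementary event has probability $\e^{-c_0/(2\zeta)}$, and $p(x_0)\ge-1$ always. As $L_*\le L\le1$ and $\zeta\le c_0$,
$$
\bbE^{\mu_0}\bigl(p(x_0)L(p)\bigr)\ge c_1L_*\zeta\,\bbE\bigl(|\xi|^2\mathbf 1_{|\xi|\le1}\bigr)-C\zeta k^{t-1}-\e^{-c_0/(2\zeta)}.
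$$
Choose $\zeta_0$ so that the last term is at most a quarter of the first for all $\zeta\le\zeta_0$. Then choose $\sigma_0$ so that the same is true of the second term. The normalizing constant of $\mu^y$ is at most one, so $\bbE^{\mu^y}p(x_0)\ge c\zeta$. By \eqref{eq:zeta}, this is the required bound.

It remains to make the covariance injective. Replace $u$ by $u+\alpha u'$, where $u'\sim\mathcal N(0,(I-\Delta)^{-3})$ is independent of $u$. Its draws lie in $C^t$, and Assumption \ref{a:prior} holds for small $\alpha>0$. For fixed $\sigma$ and $N$, both posterior means converge to their previous values as $\alpha\to0$, by Theorem \ref{t:lip} and dominated convergence. A sufficiently small $\alpha$ therefore preserves half of the lower bound.
\end{proof}

\section{Conclusion}\label{sec:conc}

For flow without sources, the exponential constant in the Lipschitz estimate of \cite{DS11} can be replaced by the square root of the H\"older norm, and in general by nothing smaller. The worst-case error of Fourier truncation in the posterior mean has the exact order $\min\{1,\sigma^{5/2}N^{-2t}\}$ in the flow cell, over the priors of Assumption \ref{a:prior}.

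The priors which attain this order are anisotropic and have a nonzero mean, and their eigenvalues do not decrease with frequency. We have not determined the best dependence on $\sigma$ for the particular family $\mathcal N(0,\sigma^2(-\Delta)^{-s})$, and it may be smaller. The range $t\ge1$, and errors measured in $H^1$, are also left open.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A-\arabic{theorem}}
\setcounter{theorem}{0}

\section*{Appendix A}

We record the classical estimates used above and prove one lemma on the Green function. For any $u\in L^\infty$, the solution of \eqref{eq:pde} satisfies
\begin{equation}\label{A:global}
\|p\|_\infty\le\|\phi\|_\infty+C\|f\|_\infty/\operatorname{ess\,inf}\e^u,
\end{equation}
with $C=C(D)$; see \cite[Theorem 8.16]{GT83}.

{\bf Notation:} Fix $u\in C^t$ and put $a=\e^u$. Let $\tilde a$ be measurable, with $\e^{-1}\le\tilde a/a\le\e$. Write
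$$
D_r(z)=D\cap B(z,r),\qquad\Sigma_r=\{z\in D:\dist(z,\partial D)<r\}.
$$
Let $R=r_0(1+[u]_t)^{-1/t}$, where $r_0=r_0(D)\le1$ is small.

On a ball $B(z,2r)$ with $z\in\overline D$ and $r\le R$, divide the coefficients by $a(z)$ and dilate to unit size. Both coefficients then lie between absolute positive constants, the first has bounded $C^t$ norm, and the boundary has bounded curvature. The local theory therefore holds with constants depending only on $D$ and $t$.

Suppose that $-\nabla\cdot(\tilde a\nabla w)=\nabla\cdot(\tilde aE)$ in $D_{2r}(z)$, with $E$ bounded and $w=0$ on $\partial D\cap B(z,2r)$. Then
\begin{equation}\label{A:osc}
\osc_{D_r(z)}w\le Cr\Bigl(r^{-d}\int_{D_{2r}(z)}|\nabla w|^2\Bigr)^{1/2}+Cr\|E\|_\infty .
\end{equation}
If $z\in\partial D$ and $r'\le r$, then for some $\alpha_0=\alpha_0(D)>0$,
\begin{equation}\label{A:bdry}
\sup_{D_{r'}(z)}|w|\le C(r'/r)^{\alpha_0}\Bigl(\sup_{D_r(z)}|w|+r\|E\|_\infty\Bigr).
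\end{equation}
If $E=0$, then
\begin{equation}\label{A:sup}
\sup_{D_r(z)}|w|\le Cr^{-d}\int_{D_{2r}(z)}|w| .
\end{equation}
If $E=0$ and $\tilde a=a$, then
\begin{equation}\label{A:grad}
\sup_{D_r(z)}|\nabla w|+r^t[\nabla w]_{t,D_r(z)}\le Cr^{-d}\int_{D_{2r}(z)}|\nabla w| .
\end{equation}
If $E=0$, $w\ge0$ and $B(z,2r)\subset D$, then Harnack's inequality $\sup w\le C\inf w$ holds on $B(z,r)$.

These are the scaled forms of Theorems 8.17, 8.20, 8.25, 8.27 and 8.32 and Corollary 8.36 of \cite{GT83}, with the local bound in its $L^1$ version. For \eqref{A:osc} and \eqref{A:grad} one also uses Poincar\'e's inequality. It is applied to $w$ minus its mean if $B(z,3r/2)\subset D$, and to the extension of $w$ by zero otherwise.

Fix $\vartheta\in(0,\frac18)$ such that $C(8\vartheta)^{\alpha_0}\le\frac14$ in \eqref{A:bdry}, and define $\delta=\vartheta R$. If $a\ge1$ and $\|\phi\|_{C^2}+\|f\|_\infty\le1$, the same $C^{1,t}$ estimates and \eqref{A:global} give, for $p=p(u)$ and all $z\in\overline D$,
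\begin{equation}\label{A:p}
\sup_{D_\delta(z)}|\nabla p|+\delta^t[\nabla p]_{t,D_\delta(z)}\le C/\delta .
\end{equation}

The Green function $G\ge0$ of $\tilde a$ with pole $x\in D$ is the limit, as $r\to0$, of the solutions $G_r\in H^1_0(D)$ with sources $\mathbf 1_{B(x,r)}/|B(x,r)|$. The convergence is weak in $W_0^{1,q}(D)$ for $1<q<d/(d-1)$; see \cite{LSW63,St65}. Away from $x$, the function $G$ is a weak solution of the homogeneous equation which vanishes on $\partial D$. If $w\in H^1_0(D)$ solves $-\nabla\cdot(\tilde a\nabla w)=f_0+\nabla\cdot E$ with $f_0$ and $E$ bounded, then $w$ is bounded and continuous, and
\begin{equation}\label{A:rep}
w(x)=\int_D(Gf_0-E\cdot\nabla G).
\end{equation}
Testing the equation for $G_r$ with $\min\{G_r,s\}$ and passing to the limit gives
\begin{equation}\label{A:level}
\int_{\{G<s\}}\tilde a|\nabla G|^2\le s,\qquad s>0 .
\end{equation}

The following bound on the flux of $G$ is independent of the contrast.

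\begin{lemma}\label{l:flux}
Let $r\le8\delta$, and let $\Sigma$ be either $\Sigma_r$ or $D_r(z)$ with $z\in\overline D$. Then, for every position of the pole,
$$
\int_\Sigma\tilde a|\nabla G|\le Cr .
$$
\end{lemma}

\begin{proof}
Let $E=-\mathbf 1_\Sigma\nabla G/|\nabla G|$, with $E=0$ where $\nabla G=0$. Let $w\in H_0^1(D)$ solve $-\nabla\cdot(\tilde a\nabla w)=\nabla\cdot(\tilde aE)$. By \eqref{A:rep}, the integral to be estimated equals $w(x)$.

Let $\Lambda=[\inf_\Sigma w,\sup_\Sigma w]$ and $\psi(s)=\int_0^s\mathbf 1_{\R\setminus\Lambda}$. The function $\psi(w)\in H^1_0(D)$ is constant on $\Sigma$. Testing with it gives $\int_D\tilde a|\nabla\psi(w)|^2=0$, so $\psi(w)=0$. Hence $w=\int_0^w\mathbf 1_\Lambda$, and
$$
\sup_D|w|\le\osc_\Sigma w .
$$

If $\Sigma=D_r(z)$, the energy inequality $\int_D\tilde a|\nabla w|^2\le\int_\Sigma\tilde a$ gives $\int_{D_{2r}(z)}|\nabla w|^2\le Cr^d$. Then \eqref{A:osc} yields $\osc_\Sigma w\le Cr$.

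If $\Sigma=\Sigma_r$, apply \eqref{A:bdry} at every boundary point, with the radii $r$ and $r/(8\vartheta)\le R$. This gives
$$
\sup_D|w|\le2\sup_\Sigma|w|\le\tfrac12\sup_D|w|+\frac r{16\vartheta}.
$$
In both cases $\sup_D|w|\le Cr$.
\end{proof}

\end{document}
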